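# Limits of Reweighting: Oracle Drift under Rotating Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far signed weights and linear combinations of fits can improve weighted risk minimization under drift. We study bounded linear regression in fixed dimension $p\ge2$, with $n$ independent observations, an oracle path of Hölder smoothness $\nu>1$, and well-conditioned Gram matrices that move by at most $\lambda$ per step. Weights and combination coefficients obey mild norm bounds and do not depend on the data. For $\lambda\ge n^{-1/2}$, the best worst-case excess risk of a combination of $k$ fits has exact order $(nk)^{-2/3}+n^{-2\nu/(2\nu+1)}$. Thus the oracle drift rate $n^{-2/3}$ of Brock and Nagler is optimal for any bounded number of fits, and the minimax rate requires polynomially many. The hard instances have a linear oracle path and a uniformly rotating Gram matrix. If the Gram matrices instead commute and vary within a small constant relative amplitude, $\exp(O(\sqrt{\log n}))$ fits attain the minimax rate. We also find the exact rate of a single fit for every $\lambda\in[1/n,1]$.

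## 1 Introduction

Let $(Y_u,Z_u)$, $u=1,\dots,n$, be past observations indexed by their age, and let $u=0$ denote the time of prediction. Suppose that $\mathbb E[Y_u\mid Z_u]=\beta_u^\top Z_u$, and write $G_u=\mathbb E[Z_uZ_u^\top]$. For weights with $\sum_uw_u=1$, weighted empirical risk minimization returns a *fit*
$$\hat\beta_w\in\arg\min_{\|\beta\|\le2}\sum_{u=1}^nw_u(Y_u-\beta^\top Z_u)^2 .$$

Brock and Nagler (2026b) control its excess risk through the oracle drift, the excess risk of the population minimizer $\beta_w$. When $\beta_u$ and $G_u$ move at speed $1/n$, they obtain the rate $n^{-2/3}$ up to logarithms. They also show that feature drift causes no oracle drift when $\beta_u$ is constant.

If the path $u\mapsto\beta_u$ is smoother than Lipschitz, one would hope to cancel its trend, either with negative weights or by extrapolating from several windows. We quantify how much feature drift limits both remedies.

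**Related Work.** For Lipschitz coefficient paths and changing, well-conditioned covariances, Demidovich and Richtárik (2027) show that a single window is minimax optimal up to conditioning factors. Mazzetto and Upfal (2023) prove that windows are optimal for drifting densities. These results bound the size of the drift and do not exploit higher smoothness.

Brock and Nagler (2026a) allow negative weights. Fixed combinations of fits appear in forecast averaging (Pesaran and Timmermann, 2007), two-step smoothing (Fan and Zhang, 2000), and Romberg extrapolation (Moulines et al., 2005). The closest positive result is by Roueff and Sánchez-Pérez (2018). For locally stationary autoregression, they attain the minimax rate at every smoothness with a *constant* number of fits, assuming that the covariance structure is as smooth as the coefficients.

The bias that an uneven design causes in one local constant fit is classical (Fan, 1992). We know of no earlier lower bound for arbitrary combinations of weighted fits in this problem, or of a separation between commuting and noncommuting feature drift.

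**Problem Formulation.** Fix a constant $A\ge1$. A *$k$-ensemble* is an estimator
$$\hat\beta=\sum_{j=1}^kc_j\hat\beta_{w_j},\qquad \sum_jc_j=1,$$
whose deterministic weights and coefficients may have either sign and satisfy
$$\|w_j\|_1\le A,\qquad \|w_j\|_2\le1/\log n,\qquad \|c\|_1\le n^A. \tag{1}$$
The first condition is also imposed by Brock and Nagler (2026b), and their linear estimation bound is trivial when the second fails. The third permits very aggressive extrapolation. We ask for the smallest worst-case excess risk of a $k$-ensemble.

**Contribution.** In the model of Section 3, we obtain the following.

1. The conditional bias and variance of an ensemble are given by derivatives of one scalar potential (Section 2).
2. For $p\ge2$, we find the exact rate of the best single fit at every feature speed $\lambda\in[1/n,1]$ (Section 3.1).
3. For $p\ge2$ and $\lambda\ge n^{-1/2}$, using $k$ fits improves the rate $n^{-2/3}$ by exactly $k^{-2/3}$, until the minimax rate is reached. This is our main result (Section 3.2).
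4. For commuting Gram matrices with small amplitude, $n^{o(1)}$ fits attain the minimax rate (Section 3.3).

## 2 General Results

Write $\hat G_w=\sum_uw_uZ_uZ_u^\top$, $\hat b_w=\sum_uw_uZ_uY_u$, and $\hat G_j=\hat G_{w_j}$. We use $\|\cdot\|$ for Euclidean and operator norms and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. For features $Z=(Z_u)_{u=1}^n$ with all $\hat G_j\succ0$, define
$$\Psi(Z)=\frac12\sum_jc_j\log\det\hat G_j,\qquad W_u=\sum_jc_jw_{ju}\hat G_j^{-1},\qquad L_u=W_uZ_u,$$
and set $M=\sum_uuL_uZ_u^\top$ and $V=\sum_u\|L_u\|^2$.

**Lemma 2.1.** *The following hold.*

1. *The unconstrained ensemble $\sum_jc_j\hat G_j^{-1}\hat b_{w_j}$ equals $\sum_uL_uY_u$, and $L_u=\nabla_{Z_u}\Psi$.*
2. *Let $Y_u=(u/n)v^\top Z_u+\eta_u$, with independent standardized errors that are independent of $Z$. Given $Z$, the mean squared error of $\sum_uL_uY_u$ for $\beta_0=0$ is $\|Mv\|^2/n^2+V$.*
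3. *For every matrix $J$, the derivative of $\omega\mapsto\Psi((e^{\omega uJ}Z_u)_u)$ at zero is $\langle J,M\rangle$.*
4. *For every invertible matrix $D$, $\Psi((DZ_u)_u)=\Psi(Z)+\log|\det D|$.*

The proof is in Appendix A. A small bias thus makes $\Psi$ nearly invariant under the transformations in part 3. When $J$ is skew-symmetric, these are rotations, so they can be applied for a long time without harming the conditioning.

Our lower bound first stretches isotropic features, which changes $\Psi$ by a constant. It then rotates them faster and faster while undoing the stretch, and returns to the original distribution. The rotation changes $\Psi$ little if the bias is small. Undoing the stretch changes $\Psi$ little if the variance is small, because $k$ weight vectors cannot respond to many frequencies. Since the expected changes must cancel, bias and variance cannot both be small.

## 3 Linear Regression under Smooth Drift

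**Setup.** The pairs $(Y_u,Z_u)$ are independent, and
$$Y_u=\beta_u^\top Z_u+\eta_u,\qquad \mathbb E[\eta_u\mid Z_u]=0,\qquad \|Z_u\|\le1,\qquad |\eta_u|\le1 .$$
Fix $p\ge1$, $\nu>1$ and $\epsilon\in(0,1/2]$. Put $\ell=\lceil\nu\rceil-1$ and $\gamma=1/(2p)$. For $\lambda\in[1/n,1]$, the model $\mathcal M(\lambda)$ consists of the processes satisfying:

- **(M1)** $\beta_u=f(u/n)$, where $f:[0,1]\to\mathbb R^p$ has $\|f^{(j)}(x)\|\le1$ for $0\le j\le\ell$ and $\|f^{(\ell)}(x)-f^{(\ell)}(x')\|\le|x-x'|^{\nu-\ell}$.
- **(M2)** $\|G_u-\gamma I\|\le\epsilon\gamma$ and $\|G_u-G_{u-1}\|\le\lambda$.

The choice $\lambda=1$ puts no limit on the speed of the features. The expected excess risk is
$$\mathcal E(\hat\beta)=\mathbb E[(\hat\beta-\beta_0)^\top G_0(\hat\beta-\beta_0)]\asymp\mathbb E\|\hat\beta-\beta_0\|^2 .$$
Define
$$\mathfrak R_k(\lambda)=\inf_{k\text{-ensembles}}\ \sup_{\mathcal M(\lambda)}\mathcal E(\hat\beta),\qquad r_n=n^{-2\nu/(2\nu+1)} .$$
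The minimax rate over all estimators is $r_n$, by Lemma A.2 and Theorem 3.3.

Throughout, $n$ is sufficiently large, and implied constants depend only on $p,\nu,\epsilon,A$. Upper bounds assume that $A$ exceeds a constant $A_0(\nu)$.

### 3.1 A Single Weight Vector

**Theorem 3.1.** *For $p\ge2$ and $\lambda\in[1/n,1]$,*
$$\mathfrak R_1(\lambda)\asymp\min\{n^{-2/3},(\lambda/n)^{2/5}\}+r_n .$$
*Moreover, there is one process in $\mathcal M(\lambda)$, with a linear oracle path and diagonal Gram matrices, on which $\mathcal E(\hat\beta_w)\gtrsim\min\{n^{-2/3},(\lambda/n)^{2/5}\}$ for every $w$ with $\sum_uw_u=1$ and $\|w\|_1\le A$.*

When features and oracle move at the same speed $1/n$, signed weights improve the rate of Brock and Nagler (2026b) to $n^{-4/5}+r_n$, and no further. For $\lambda\ge n^{-2/3}$ they give no improvement. The second statement shows that knowing the data-generating process does not remove this barrier. The proof is in Appendix B.

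### 3.2 Rotating Features

With several fits, we use a family of processes whose Gram matrices rotate uniformly in one plane.

**Theorem 3.2.** *Let $p\ge2$, $k\le n$ and $\lambda\in[1/n,1]$. There is a probability distribution on processes in $\mathcal M(\lambda)$ with linear oracle paths under which every $k$-ensemble has average excess risk*
$$\gtrsim\min\{(nk)^{-2/3},\ \lambda/k\}.$$

The distribution does not depend on the ensemble. The bound therefore also covers weights and coefficients that satisfy (1) and are drawn at random, independently of the data. Smoothing the fits from $k$ disjoint blocks gives a matching upper bound.

**Theorem 3.3.** *For all $p\ge1$, $k\ge1$ and $\lambda\in[1/n,1]$, we have $\mathfrak R_k(\lambda)\lesssim(nk)^{-2/3}+r_n$. If $p\ge2$ and $\lambda\ge n^{-1/2}$, then*
$$\mathfrak R_k(\lambda)\asymp(nk)^{-2/3}+r_n .$$

In this regime, the number of fits needed to attain the minimax rate has exact order
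$$k_*=n^{(\nu-1)/(2\nu+1)} .$$
For $\nu=2$ this is $n^{1/5}$. Any bounded number of fits leaves the rate at $n^{-2/3}$, and a geometric grid of windows gains at most logarithmic factors. For slower features, Theorem 3.2 still forces $k\gtrsim\min\{k_*,\lambda/r_n\}$. Both proofs are in Appendix C.

### 3.3 Commuting Features

Suppose now that the Gram matrices share an unknown eigenbasis, while their eigenvalues vary at any speed. This includes $p=1$ and histogram features, whose Gram matrices are diagonal.

**Theorem 3.4.** *There are $\epsilon_0,C>0$, depending only on $\nu$, such that the following holds for $p\ge1$ and $\epsilon\le\epsilon_0$. One ensemble of at most $\exp(C\sqrt{\log n})$ fits has $\mathcal E(\hat\beta)\lesssim r_n$ for all processes in $\mathcal M(1)$ whose Gram matrices commute.*

Theorem 3.3 holds for every fixed $\epsilon$, however small. For $p\ge2$ and $\epsilon\le\epsilon_0$, the polynomial cost is therefore caused by noncommutativity. Commuting drift still defeats a single fit, by Theorem 3.1.

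The construction, given in Appendix D, tilts the weights exponentially until the trend cancels. Design-dependent tilts of this kind are due to Hall and Presnell (1999) and, in another context, Hainmueller (2012). Here we reproduce the tilt, in all eigendirections at once, by a fixed linear combination of fits.

## 4 Discussion

Feature drift leaves a constant oracle unchanged, but it can prevent weighted risk minimization from exploiting the smoothness of a moving one. Under rotating features, the $n^{-2/3}$ guarantee is the limit for any bounded number of fixed fits, and each further gain has an explicit price in fits.

The lower bound of Theorem 3.2 concerns linear combinations with data-independent weights and coefficients. It does not cover backtested ensembles or nonlinear post-processing. Nor does it cover local polynomial regression, which enlarges the parameter. We leave open the exact ensemble rate for $\lambda<n^{-1/2}$ and the smallest number of fits in the commuting case.

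**AI use statement.** This paper, including its proofs, was produced by an AI system.

# Supplementary Materials

## A Preliminaries

**Proof of Lemma 2.1.** We have $\nabla_{Z_u}\frac12\log\det\hat G_j=w_{ju}\hat G_j^{-1}Z_u$, which gives part 1. In part 2, $\sum_uL_uY_u=Mv/n+\sum_uL_u\eta_u$. The derivative in part 3 is $\sum_uuL_u^\top JZ_u=\langle J,M\rangle$. Part 4 follows from $\det(D\hat G_jD^\top)=(\det D)^2\det\hat G_j$ and $\sum_jc_j=1$. ∎

**Concentration.** Call an event *overwhelming* if its complement has probability $O(n^{-q})$ for every $q$. Let $X_u$ be independent bounded vectors or matrices of fixed dimension, and let $\|w\|_2\lesssim1/\log n$. Then $\sum_uw_u(X_u-\mathbb EX_u)$ has second moment $O(\|w\|_2^2)$. By Hoeffding's inequality, its norm is below any fixed positive constant with overwhelming probability. We may intersect polynomially many such events.

Ensembles have norm at most $2n^A$, so the complement of an overwhelming event contributes $O(n^{-3})$ to the risk. We also use repeatedly that $\hat\beta_w=\hat G_w^{-1}\hat b_w$ whenever $\hat G_w\succ0$ and this vector has norm at most $2$.

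**Lemma A.1.** *For integers $s>q$ and numbers $\mu_0,\dots,\mu_q\in[-1,1]$, there is $w\in\mathbb R^s$ with $\|w\|_\infty\le C_q/s$ and $\sum_uw_u(u/s)^r=\mu_r$ for $0\le r\le q$.*

*Proof.* Take $w_u=P(u/s)/s$ for a polynomial $P$ of degree at most $q$. Its coefficients solve a linear system with matrix $(s^{-1}\sum_u(u/s)^{r+r'})_{r,r'}$. These matrices are positive definite and converge to the Hilbert matrix, so their inverses are bounded. ∎

Suppose $v\in\mathbb R^s$ has sum one, $\|v\|_1\lesssim1$, and $\sum_uv_uu^j=0$ for $1\le j\le\ell$. Then Taylor's theorem gives
$$\Big\|\sum_uv_uf(hu/s)-f(0)\Big\|\lesssim h^\nu,\qquad 0<h\le1. \tag{2}$$

**Lemma A.2.** *Every estimator has worst-case excess risk $\gtrsim r_n$ on $\mathcal M(\lambda)$.*

*Proof.* This is the standard two-point argument (Tsybakov, 2009, Chapter 2). Let $Z_u$ be uniform on $\{\pm\sqrt\gamma\}^p$ and let $Y_u\in\{\pm1/2\}$ have conditional mean $\beta_u^\top Z_u$. Compare $f=0$ with $f(x)=c_0h^\nu\chi(x/h)e_1$. Here $h=n^{-1/(2\nu+1)}$, $c_0$ is a small constant, and $\chi$ is smooth with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. The Kullback–Leibler divergence is at most $4\gamma\sum_u\|\beta_u\|^2\lesssim nh^{2\nu+1}=1$. The squared distance between the targets is $c_0^2r_n$. ∎

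We use two published results.

**Lemma A.3** (Cohen et al., 2015, Lemma 1). *Let $\mathcal V\subseteq\mathbb R^n$ be a subspace of dimension at most $k$, and let $\alpha>0$. There are $\pi_u\in[0,1]$, at most $k/\alpha$ of which differ from $1$, such that $\pi_ux_u^2\le\alpha\sum_v\pi_vx_v^2$ for all $x\in\mathcal V$ and all $u$.*

**Lemma A.4** (Tropp, 2012, Theorem 1.1). *Let $X_u$ be independent $d\times d$ matrices with $0\preceq X_u\preceq\alpha I$ and $\sum_u\mathbb EX_u\succeq\mu I$. Then $\sum_uX_u\succeq(\mu/2)I$ with probability at least $1-de^{-\mu/(8\alpha)}$.*

## B A Single Weight Vector

**Proof of Theorem 3.1.** *Lower bound.* Put
$$s=\max\{n^{2/3},(n/\lambda)^{2/5}\},\qquad a=\min\{\epsilon,\lambda s\},\qquad \varphi_u=\frac{s}{u+s}.$$
Draw $Z_u$ uniformly from $\{\pm\sqrt\gamma\}^p$ and multiply its second coordinate by $\sqrt{1+a\varphi_u}$. Let $\eta_u$ be independent random signs and $\beta_u=u(e_1+e_2)/(2n)$. This process lies in $\mathcal M(\lambda)$, since $|\varphi_u-\varphi_{u-1}|\le1/s$.

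We have $\|\hat G_w\|\le A$ and $\|\hat b_w\|\le2A$. The minimizer either solves $\hat G_w\hat\beta_w=\hat b_w$ or has norm $2$. In both cases $\|\hat b_w\|\le A\|\hat\beta_w\|$. As $\beta_0=0$,
$$\mathcal E(\hat\beta_w)\gtrsim\mathbb E\|\hat b_w\|^2\ge\|\mathbb E\hat b_w\|^2+\tfrac12\|w\|_2^2 .$$
Since $u\varphi_u=s(1-\varphi_u)$, the first two coordinates of $\mathbb E\hat b_w$ differ by
$$\frac{\gamma as}{2n}\Big(1-\sum_uw_u\varphi_u\Big).$$
Now $\sum_{u\ge1}\varphi_u^2\le s$. Hence either $\|w\|_2^2\ge1/(4s)$, or the bracket is at least $1/2$. The choice of $s$ gives $(as/n)^2\ge\epsilon^2/s$, so $\mathcal E(\hat\beta_w)\gtrsim1/s$ in both cases. Lemma A.2 supplies the term $r_n$.

*Upper bound.* Let $c_0$ be a small constant. If $\lambda>c_0n^{-2/3}$, use the upper bound of Theorem 3.3 with $k=1$.

Otherwise, let $s=\lfloor\min\{(n/\lambda)^{2/5},1/r_n\}\rfloor$. Take $w$ from Lemma A.1 with moments $(1,0,\dots,0)$ up to order $\ell$. Since $\lambda s\le c_0^{3/5}$, we have $\sum_uw_uG_u\succeq\gamma I/4$. Moreover,
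$$\hat b_w-\hat G_w\beta_0=\sum_uw_uZ_u(Y_u-Z_u^\top\beta_0)$$
has variance $O(1/s)$. By (2), its mean is
$$G_0\sum_uw_u(\beta_u-\beta_0)+\sum_uw_u(G_u-G_0)(\beta_u-\beta_0)=O\big((s/n)^\nu+\lambda s^2/n\big)=O(s^{-1/2}).$$
With overwhelming probability, $\hat G_w\succeq\gamma I/8$ and the constraint is inactive. Thus $\mathcal E(\hat\beta_w)\lesssim1/s$. ∎

## C Rotating Features

### C.1 Proof of Theorem 3.2

**Step 1: The hard family.** Set
$$T=\min\{\lambda,(k/n^2)^{1/3}\},\qquad a_0=\min\{\epsilon,1/(2A)\}.$$
Then $1/n\le T\le n^{-1/3}$, and the claimed bound equals $T/k$.

Let $\xi_u$ be independent and uniform on the sphere of radius $1/\sqrt2$, so that $\mathbb E\xi_u\xi_u^\top=\gamma I$. Put
$$J=e_2e_1^\top-e_1e_2^\top,\qquad D_a=\mathrm{diag}(\sqrt{1+a},\sqrt{1-a},1,\dots,1).$$
For $\omega\in[0,T]$, define
$$Z_u(\omega)=e^{\omega uJ}D_{a(\omega)}\xi_u,\qquad a(\omega)=a_0(1-\omega/T).$$
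Then $\|Z_u\|\le1$ and $G_u=\gamma\{I+a(\omega)Q(2\omega u)\}$, where
$$Q(x)=\begin{pmatrix}\cos x&\sin x\\ \sin x&-\cos x\end{pmatrix}\oplus0_{p-2}.$$
Condition (M2) holds because $2\gamma a_0T\le\lambda$. Let $\eta_u$ be independent random signs, and let $\beta_u=\frac{\gamma u}{4An}e_m$ with $m\in\{1,2\}$. Draw $\omega$ and $m$ independently and uniformly.

Fix an ensemble, and let $\rho$ be its average excess risk plus $n^{-3}$. Since $T/k\ge n^{-2}$, it suffices to show that $\rho\gtrsim T/k$. Write $\overline{\mathbb E}=T^{-1}\int_0^T\mathbb E[\cdot]\,d\omega$.

**Step 2: Bias and variance.** Let $\Omega$ be the event that $\hat G_j(\omega)\succeq\gamma I/4$ for all $j$ and all $\omega\in[0,T]$. We have $\mathbb E\hat G_j(\omega)\succeq\gamma I/2$, because $a_0A\le1/2$. Also, $\hat G_j$ is $O(n)$-Lipschitz in $\omega$. Concentration on a grid of $O(n)$ points therefore shows that $\Omega$ is overwhelming.

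For fixed $(\omega,m)$, the event that $\|\sum_uw_{ju}Z_u\eta_u\|\le\gamma/4$ for all $j$ is also overwhelming. On its intersection with $\Omega$, we have $\|\hat b_{w_j}\|\le\gamma/2$. Hence every fit equals its unconstrained version, and $\hat\beta=\sum_uL_uY_u$.

On $\Omega$, $\sum_u\|L_u\|\lesssim n^A$, so the exceptional events are negligible. Since $\Omega$ depends only on the features, Lemma 2.1(2) gives
$$\overline{\mathbb E}[1_\Omega V]\lesssim\rho,\qquad \overline{\mathbb E}\big[1_\Omega\langle J,M\rangle^2\big]\lesssim n^2\rho. \tag{3}$$
Here we used $\langle J,M\rangle^2\le2\|Me_1\|^2+2\|Me_2\|^2$.

**Step 3: The total change of the potential.** Let $\tilde\Psi(Z)$ equal $\Psi(Z)$ if all $\hat G_j\succeq\gamma I/8$, and zero otherwise. Then $|\tilde\Psi|\lesssim n^A$. On $\Omega$, Lemma 2.1(4) gives
$$\Psi(Z(0))=\tilde\Psi(\xi)+\tfrac12\log(1-a_0^2),\qquad \Psi(Z(T))=\tilde\Psi(Z(T)).$$
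By rotation invariance, $Z(T)=(e^{TuJ}\xi_u)_u$ has the same distribution as $\xi$. Consequently,
$$\mathbb E\big[1_\Omega\{\Psi(Z(T))-\Psi(Z(0))\}\big]\ge a_0^2/2-o(1). \tag{4}$$

Let $\dot Z_u=e^{\omega uJ}(\partial_aD_a)\xi_u$, evaluated at $a=a(\omega)$. Then $\|\dot Z_u\|\le1$. On $\Omega$, Lemma 2.1(1) and (3) give
$$\frac{d}{d\omega}\Psi(Z(\omega))=\langle J,M\rangle-\frac{a_0}{T}N,\qquad N=\sum_uL_u^\top\dot Z_u .$$
Integrating over $\omega$ and using (3) and (4), we obtain
$$1\lesssim nT\sqrt\rho+\overline{\mathbb E}[1_\Omega|N|]. \tag{5}$$

**Step 4: Few fits respond to few frequencies.** Apply Lemma A.3 to $\mathcal V=\mathrm{span}(w_1,\dots,w_k)$ with $\alpha=1/\log^2n$. The deterministic set $S=\{u:\pi_u\ne1\}$ has at most $k\log^2n$ elements.

Consider sequences $U=(U_u)_u$ of $p\times p$ matrices each of whose entries, as a function of $u$, lies in $\mathcal V$. Give them the seminorm $\|U\|_\pi^2=\sum_u\pi_u\|U_u\|_F^2$. Modulo its null space, this is a Euclidean space of dimension at most $kp^2$. For fixed $\omega$, the quadratic forms $q_u(U)=\pi_u\|U_uZ_u\|^2$ are independent and satisfy
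$$0\le q_u(U)\le\alpha\|U\|_\pi^2,\qquad \sum_u\mathbb Eq_u(U)\ge\frac\gamma2\|U\|_\pi^2 .$$
By Lemma A.4, there is an overwhelming event $\Omega_\omega$ on which $\sum_uq_u(U)\ge(\gamma/4)\|U\|_\pi^2$ for all $U$. Its probability bound is uniform in $\omega$. The sequence $W=(W_u)_u$ belongs to this space, so on $\Omega\cap\Omega_\omega$,
$$\sum_{u\notin S}\|W_u\|_F^2\le\frac4\gamma V. \tag{6}$$

Put $H_u=\frac12(\dot Z_uZ_u^\top+Z_u\dot Z_u^\top)$. These matrices are independent and satisfy
$$L_u^\top\dot Z_u=\langle W_u,H_u\rangle,\qquad \|H_u\|_F\le1,\qquad \mathbb EH_u=\frac\gamma2Q(2\omega u).$$
Let $(\phi_l)$ be an orthonormal basis of the restriction of $\mathcal V$ to the complement of $S$. It has at most $k$ elements. Define
$$\Xi^2=\sum_l\Big\|\sum_{u\notin S}\phi_l(u)H_u\Big\|_F^2 .$$
Expand $(W_u)_{u\notin S}$ in this basis and apply Cauchy–Schwarz separately on $S$ and its complement. By (6), on $\Omega\cap\Omega_\omega$,
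$$|N|\le\sqrt{|S|V}+\sqrt{4V/\gamma}\;\Xi. \tag{7}$$
Independence gives
$$\mathbb E\Xi^2\le\sum_l\Big(1+\Big|\sum_{u\notin S}\phi_l(u)e^{2i\omega u}\Big|^2\Big).$$
By Parseval's identity, each squared modulus has integral $\pi$ over $[0,\pi]\supseteq[0,T]$. Thus $\overline{\mathbb E}\Xi^2\le k(1+\pi/T)$.

On $\Omega\setminus\Omega_\omega$, use $|N|\lesssim n^A$. Since $|S|\le k\log^2n\le k/T$, inequalities (3) and (7) yield
$$\overline{\mathbb E}[1_\Omega|N|]\lesssim\sqrt{\rho k/T}+o(1).$$

**Step 5: Conclusion.** Our choice of $T$ ensures $nT\le\sqrt{k/T}$. Therefore (5) gives $1\lesssim\sqrt{\rho k/T}$, as required. ∎

### C.2 Proof of Theorem 3.3

*Lower bound.* If $k\le k_*$, then $k\le\sqrt n$ and $(k/n^2)^{1/3}\le n^{-1/2}\le\lambda$. Theorem 3.2 then gives $(nk)^{-2/3}$. If $k>k_*$, then $(nk)^{-2/3}\le r_n$. In both cases, Lemma A.2 completes the bound.

*Upper bound.* We may assume $k\le k_*$, since coefficients can be zero. Let $b=\lfloor n^{2/3}k^{-1/3}\rfloor$, so that $b\ge\lfloor\sqrt n\rfloor$ and $kb\le1/r_n$. Let $w_j$ be uniform on the block of ages $(j-1)b<u\le jb$.

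With overwhelming probability, all $\hat G_j\succeq\gamma I/4$, the constraints are inactive, and
$$\hat\beta_{w_j}=\beta_{jb}+\hat G_j^{-1}\sum_uw_{ju}Z_uZ_u^\top(\beta_u-\beta_{jb})+\hat G_j^{-1}\sum_uw_{ju}Z_u\eta_u .$$
When all $\hat G_j\succeq\gamma I/4$, the second term is $O(b/n)$. Given such features, the third terms are independent and centered, with variance $O(1/b)$.

For $k=1$, the risk is therefore $O((b/n)^2+1/b)=O(n^{-2/3})$. This also covers $k\le\ell$. For $k>\ell$, take $c\in\mathbb R^k$ from Lemma A.1 with moments $(1,0,\dots,0)$ up to order $\ell$. Then (2) gives
$$\mathcal E(\hat\beta)\lesssim(b/n)^2+\frac1{kb}+(kb/n)^{2\nu}\lesssim(nk)^{-2/3}+r_n .\qquad∎$$

## D Commuting Features

**Proof of Theorem 3.4.** Constants $C$ in this proof depend only on $\nu$. Let $s=\lfloor1/r_n\rfloor$ and $K=\lceil\log n\rceil$. For $w\in\mathbb R^s$, write $\mu_r=\sum_uw_u(u/s)^r$. By Lemma A.1, choose $w$ with $\|w\|_\infty\le C/s$, $\mu_0=\mu_{\ell+1}=1$, and $\mu_r=0$ for all other $r\le2\ell$. Then $|\mu_r|\le C$ for every $r$.

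**Step 1: A scalar potential.** For $\theta\in\mathbb C^\ell$, expand $\exp(\sum_{j=1}^\ell\theta_jx^j)=\sum_{r\ge0}B_r(\theta)x^r$. For a bounded complex sequence $y=(y_r)_{r\ge1}$, put
$$F(\theta,y)=1+\sum_{r\ge1}B_r(\theta)(\mu_r+y_r).$$
By the choice of moments,
$$\partial_{\theta_j}F=\theta_{\ell+1-j}+E_j(\theta)+\sum_{r\ge0}B_r(\theta)y_{r+j}, \tag{8}$$
where $E_j$ contains only terms of degree at least two.

We have $\sum_r|B_r(\theta)|\le e^{\|\theta\|_1}$. By the contraction principle, there is $\delta_0=\delta_0(\nu)>0$ such that $\nabla_\theta F=0$ has a holomorphic solution $\theta(y)$ on $\|y\|_\infty\le\delta_0$, with $\theta(0)=0$, $\|\theta(y)\|_1\le1$ and $|F(\theta(y),y)-1|\le1/2$. It is real for real $y$. Expand
$$\Phi(y)=\log F(\theta(y),y)=\sum_{d\ge1}\Phi_d(y)$$
into homogeneous parts.

**Step 2: Each part involves few linear forms.** Define the *order* of $y_{r_1}\cdots y_{r_d}$ as $r_1+\dots+r_d$. We claim that degree-$d$ monomials in $\theta(y)$ have order at most $\ell(2d-1)$.

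Use induction in (8). A product of $q$ coordinates of $\theta$ of total degree $d'$ has order at most $\ell(2d'-q)$. This handles $E_j$, where $q\ge2$ and $d'=d$. A monomial of degree $q$ in $\theta$ occurs in $B_r$ only if $r\le\ell q$. The last sum in (8) therefore contributes order at most $\ell(2d-2-q)+\ell q+\ell=\ell(2d-1)$, proving the claim.

The same count shows that degree-$d$ monomials in $F(\theta(y),y)$ have order at most $2\ell d$. This property is preserved by products, so it holds for $\Phi_d$.

The integers up to $2\ell d$ have at most $e^{C\sqrt d}$ partitions in total, which bounds the number of these monomials. Since $|\Phi|\le1$, Cauchy's inequality bounds each coefficient by $\delta_0^{-d}$. Now apply the polarization identity
$$y_{r_1}\cdots y_{r_d}=\frac{d^d}{2^dd!}\sum_{\sigma\in\{\pm1\}^d}\sigma_1\cdots\sigma_d\Big(\frac1d\sum_i\sigma_iy_{r_i}\Big)^d .$$
It gives real numbers $\alpha_{d,h}$ with
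$$\Phi_d(y)=\sum_{h\in\mathcal B_d}\alpha_{d,h}\langle h,y\rangle^d,\qquad \sum_h|\alpha_{d,h}|\le C^d. \tag{9}$$
Here $\mathcal B_d$ consists of the sequences $h$ with $\|h\|_1\le1$, integer entries $dh_r$, and $\sum_rr|dh_r|\le2\ell d$. The positive and negative parts of $dh$ encode partitions, so $|\mathcal B_d|\le e^{C\sqrt d}$.

**Step 3: The ensemble.** Put $\psi_r(u)=(u/s)^r-\mu_r$. For any family indexed by $r$, a subscript $h$ denotes its linear combination with coefficients $h_r$. For $\tau\in[0,1]$, let $\hat\beta^{\tau,h}$ be the fit with weights $w_u\{1+\tau\psi_h(u)\}$. These weights sum to one and are bounded by $C/s$.

Let $\Lambda_{d,i}$ be the coefficient of $\tau^d$ in the $i$th Lagrange polynomial for the nodes $0,1/K,\dots,1$. Then
$$\sum_i|\Lambda_{d,i}|\le\sum_{i=0}^K\frac{2^KK^K}{i!(K-i)!}\le(4e)^K .$$
Define
$$\hat\beta=\hat\beta_w+\sum_{d=1}^K\sum_{h\in\mathcal B_d}(-1)^{d-1}d\,\alpha_{d,h}\sum_{i=1}^K\Lambda_{d,i}\big(\hat\beta^{i/K,h}-\hat\beta_w\big).$$
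This uses at most $e^{C\sqrt{\log n}}$ fits. Its coefficients sum to one and have $\ell_1$-norm at most $C^K\le n^{A_0(\nu)}$, so (1) holds.

**Step 4: Reduction to the population.** Set
$$\hat y_r=\hat G_w^{-1}\sum_uw_u\psi_r(u)Z_uZ_u^\top,\qquad \hat m_r=\hat G_w^{-1}\sum_uw_u\psi_r(u)Z_u(Y_u-Z_u^\top\hat\beta_w).$$
With $G_w=\sum_uw_uG_u$ and $\beta_w=G_w^{-1}\sum_uw_uG_u\beta_u$, their population versions are
$$y_r=G_w^{-1}\sum_uw_u\psi_r(u)G_u,\qquad m_r=G_w^{-1}\sum_uw_u\psi_r(u)G_u(\beta_u-\beta_w).$$
For small $\epsilon_0$ we have $G_w\succeq\gamma I/2$. Since $\sum_uw_u\psi_r(u)=0$, also $\|y_r\|\le C\epsilon$. Moreover, $\|\beta_w-\beta_0\|$ and $\|m_r\|$ are $O(s/n)$, uniformly in $r$.

Fix a sufficiently small $\delta=\delta(\nu)\le\min\{\delta_0,1/3\}$, and choose $\epsilon_0$ so that $\|y_r\|\le\delta/2$. On an overwhelming event, $\hat G_w\succeq\gamma I/4$, $\|\hat G_w^{-1}\hat b_w\|\le3/2$, and $\|\hat y_r\|,\|\hat m_r\|\le\delta$ for all $r\le2\ell K$. We work on this event. There, each of $\hat\beta_w,\hat y_r,\hat m_r$ differs from its population version by $O(s^{-1/2})$ in $L_2$, uniformly in $r$.

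The Gram matrix of $\hat\beta^{\tau,h}$ is $\hat G_w(I+\tau\hat y_h)$. It is positive definite, because $\hat y_h$ has spectral radius at most $\delta$. The normal equations give
$$\hat\beta^{\tau,h}-\hat\beta_w=\tau(I+\tau\hat y_h)^{-1}\hat m_h=\sum_{q\ge1}\tau^q(-\hat y_h)^{q-1}\hat m_h .$$
The right side has norm at most $1/2$, so the constraint is indeed inactive.

The coefficients $\Lambda_{d,i}$ extract the term $q=d$ from the first $K$ terms. The remaining terms contribute $O((C\delta)^K)=O(1/n)$ to the ensemble. Hence
$$\hat\beta=\hat\beta_w+\sum_{d\le K}\sum_hd\,\alpha_{d,h}\,\hat y_h^{\,d-1}\hat m_h+O(1/n). \tag{10}$$
Telescoping gives
$$\|\hat y_h^{\,d-1}\hat m_h-y_h^{d-1}m_h\|\le d\,\delta^{d-1}\big(\|\hat y_h-y_h\|+\|\hat m_h-m_h\|\big).$$
The series $\sum_dd^2C^d\delta^{d-1}$ converges. By Minkowski's inequality and (9), replacing all quantities on the right of (10) by their population versions costs $O(s^{-1/2})$ in $L_2$. Extending the population sum to all $d$ costs a further $O(1/n)$.

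**Step 5: The trend cancels.** Diagonalize all $G_u$ in a common orthonormal basis and consider one coordinate, with eigenvalues $g_u$. All population quantities are now scalars. By (9), the population expression is $\beta_w+\Phi'(y)[m]$, where $\Phi'(y)[m]$ is the derivative in direction $m=(m_r)_r$.

Put $\tilde w_u=w_ug_u/\sum_vw_vg_v$. Then
$$\mu_r+y_r=\sum_u\tilde w_u(u/s)^r,\qquad m_r=\sum_u\tilde w_u(u/s)^r(\beta_u-\beta_w),$$
and the last sum vanishes for $r=0$. With $\theta=\theta(y)$, define
$$v_u=\frac{\tilde w_u\exp\{\sum_j\theta_j(u/s)^j\}}{F(\theta,y)} .$$
These weights sum to one and satisfy $\|v\|_1\le C$. The equation $\nabla_\theta F=0$ says that $\sum_uv_uu^j=0$ for $1\le j\le\ell$. It also implies
$$\Phi'(y)[m]=\frac{\sum_{r\ge1}B_r(\theta)m_r}{F(\theta,y)}=\sum_uv_u(\beta_u-\beta_w).$$
Thus $\beta_w+\Phi'(y)[m]=\sum_uv_u\beta_u$, which is within $O((s/n)^\nu)$ of $\beta_0$ by (2). Summing over coordinates,
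$$\mathcal E(\hat\beta)\lesssim\frac1s+(s/n)^{2\nu}+n^{-2}\lesssim r_n .\qquad∎$$
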